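# On nonstationary limits of interior point methods with scale-invariant centrality in nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a primal-dual interior point method for nonlinear semidefinite programming measures centrality with the Jordan product, its limit points satisfy the Complementarity-AKKT (CAKKT) condition without any constraint qualification. We study how far this result extends to other measures.

For the scale-invariant neighborhoods used in linear semidefinite programming, the guarantee collapses. Suppose that the constraint has a Lipschitz derivative, and consider a Fritz John point that is a limit of strictly feasible points and has a nonzero constraint matrix. After a point-dependent orthogonal change of basis, which preserves the CAKKT points, it can be approached inside a neighborhood of any prescribed width with vanishing dual residual.

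We then characterize, among the measures defined by means of eigenvalues, those that guarantee CAKKT. For smooth data they are exactly the measures equivalent to the Jordan product, while analytic data also admit the logarithmic mean. Finally, we give polynomial problems with two variables and a $2\times2$ constraint on which damped Newton path following, with Nesterov–Todd or HKM directions, converges to nonstationary points from an open set of starting pairs.

**Keywords** Nonlinear semidefinite programming · Interior point methods · Sequential optimality conditions · Constraint qualifications · Jordan product

**Mathematics Subject Classification** 90C22 · 90C30 · 90C46 · 90C51

## 1 Introduction

Sequential optimality conditions describe the limit points of an algorithm even when its multiplier estimates are unbounded. For nonlinear semidefinite programming (NSDP), the Approximate-KKT (AKKT) and Trace-AKKT (TAKKT) conditions were introduced in [1]. The CAKKT condition of nonlinear programming [2] was carried over to symmetric cones in [3], with complementarity measured by the Jordan product. Andreani, Fukuda, Haeser, Santos and Secchin [4] proved that, in NSDP, CAKKT is strictly stronger than both AKKT and TAKKT. Under a Łojasiewicz-type assumption, it holds at feasible limit points of Augmented Lagrangian methods [4, 5] and of a sequential quadratic method [6].

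Theorem 6 of [4] establishes CAKKT for the interior point method of Yamashita, Yabe and Harada [7], whose original analysis needs Robinson's constraint qualification (RCQ). It is remarked in [4] that the result extends to other interior point methods. Our purpose is to find the limits of this extension.

The method of [7] bounds $\|g(x)\mu-\sigma I\|$, where $g(x)$ is the constraint matrix, $\mu$ the multiplier and $\sigma$ the barrier parameter. Path-following theory for linear problems [8] is instead built on scale-invariant tests such as

$$\|g(x)^{1/2}\mu\, g(x)^{1/2}-\sigma I\|\le\theta\sigma,\qquad\theta\in(0,1).\tag{1}$$

This residual has also been used to design locally convergent methods for NSDP [9]. The two residuals coincide for diagonal matrices, so the choice between them does not arise in nonlinear programming.

We prove three results. First, consider a constraint with a Lipschitz derivative and a limit $x^*$ of strictly feasible points with $g(x^*)\ne0$. If RCQ fails at $x^*$, then for every objective an analytic orthogonal change of basis makes $x^*$ a limit point admitted by (1). At such points, RCQ is therefore the weakest basis-independent condition under which (1) yields KKT limits. Second, we classify a family of tests that contains both (1) and the Jordan test, according to whether they guarantee CAKKT. Third, we show that the failure occurs along actual Newton iterates. The example has a strongly convex objective, a half-plane as its feasible set, and a central path that converges to the solution.

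The closest earlier result is that TAKKT does not imply CAKKT [3, 4]. It concerns arbitrary sequences, with no requirement of strict feasibility or centrality. The discrepancy between scaled and unscaled products is also known from the local analysis of linear problems [10], where it affects the speed of convergence but not the optimality of the limit. Wächter and Biegler [11] showed that interior point methods for nonlinear programming can stall, but in their example the infeasibility stays away from zero. In ours, every residual that the method monitors tends to zero.

Section 2 determines what (1) guarantees. Section 3 contains the classification of tests and the Newton example, and Section 4 comments on their scope.

## 2 Centrality measures on the semidefinite cone

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\succeq0,\tag{NSDP}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb S^m$ are continuously differentiable. Norms are Euclidean or Frobenius, $X\circ Y=(XY+YX)/2$, and $L(x,\mu)=f(x)-\langle g(x),\mu\rangle$.

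A feasible point $x^*$ is a KKT point if $\nabla_xL(x^*,\mu)=0$ and $g(x^*)\mu=0$ for some $\mu\succeq0$. It satisfies RCQ if $g(x^*)+Dg(x^*)d\succ0$ for some $d$. By separation, RCQ fails exactly when there is a matrix $Y$ with

$$Y\succeq0,\qquad \operatorname{tr}Y=1,\qquad g(x^*)Y=0,\qquad Dg(x^*)^*Y=0.\tag{2}$$

A Fritz John point is a feasible point at which KKT holds or RCQ fails. A feasible point $x^*$ satisfies CAKKT if there are $x^k\to x^*$ and $\mu^k\succeq0$ with $\nabla_xL(x^k,\mu^k)\to0$ and $g(x^k)\circ\mu^k\to0$.

For $G\in\mathbb S^m$ and $\mu\succeq0$, comparing entries in an eigenbasis of $\mu$ gives the known inequalities (cf. [12, Lemma 5])

$$\|G\circ\mu\|\le\|G\mu\|\le\sqrt2\,\|G\circ\mu\|.\tag{3}$$

Hence the ordinary product may replace the Jordan product in CAKKT.

We call $\{(x^k,\mu^k,\sigma_k)\}$ an *interior sequence* with limit $x^*$ if

$$x^k\to x^*,\quad 0<\sigma_k\to0,\quad g(x^k)\succ0,\quad\mu^k\succ0,\quad\nabla_xL(x^k,\mu^k)\to0.\tag{4}$$

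If all its terms satisfy (1), we call $x^*$ a *$\theta$-central limit*. The following positive result is elementary, and its second part is classical.

**Proposition 1** *Let an interior sequence with limit $x^*$ satisfy (1). If $\sigma_k\|\mu^k\|\to0$, then $x^*$ satisfies CAKKT. If RCQ holds at $x^*$, then $x^*$ is a KKT point.*

*Proof* Put $G_k=g(x^k)$. By (1), $\langle G_k,\mu^k\rangle\le2m\sigma_k$. The first claim follows from $\|G_k\mu^k\|^2\le\|G_k\|\,\|\mu^k\|\,\langle G_k,\mu^k\rangle$. If $\operatorname{tr}\mu^k\to\infty$ along a subsequence, a limit point of $\mu^k/\operatorname{tr}\mu^k$ satisfies (2). Under RCQ, $\{\mu^k\}$ is therefore bounded, and its limit points are Lagrange multipliers. □

To see that this cannot be improved, we change the basis in which the constraint is written. A *rotation* is a $C^1$ map $Q$ from $\mathbb R^n$ to the orthogonal $m\times m$ matrices. The rotated constraint is $g_Q(x)=Q(x)g(x)Q(x)^T$, with Lagrangian $L_Q$. It has the same eigenvalues as $g$, and hence the same feasible set and logarithmic barrier.

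The matrices $\Omega_j=Q^T\partial_jQ$ are skew-symmetric, and $\partial_jg_Q=Q(\partial_jg+\Omega_jg-g\Omega_j)Q^T$. At $\mu=Q(x)\nu Q(x)^T$ this gives

$$\frac{\partial L_Q}{\partial x_j}(x,\mu)=\frac{\partial L}{\partial x_j}(x,\nu)-2\operatorname{tr}\big(\Omega_j(x)g(x)\nu\big).\tag{5}$$

By (2), (3) and (5), rotations preserve KKT, CAKKT, RCQ and the Fritz John condition.

**Assumption 1** The point $x^*$ is a limit of points with $g(x)\succ0$, the matrix $g(x^*)$ is nonzero, and $Dg$ is Lipschitz continuous near $x^*$.

The key step is that, when RCQ fails, the gradient of the barrier grows slowly along some sequence.

**Lemma 1** *If Assumption 1 holds and RCQ fails at $x^*$, there are $x^k\to x^*$ with $g(x^k)\succ0$ such that*

$$\lambda_{\min}(g(x^k))^{1/2}\,\|\nabla\log\det g(x^k)\|$$

*is bounded.*

*Proof* Take $x^*=0$ and $Y$ as in (2). There are $C>0$ and a closed ball $\mathcal B$ about $0$, of radius at most $1/2$, on which

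$$\lambda_{\min}(g(x))\le\langle Y,g(x)\rangle\le C\|x\|^2.$$

On the strictly feasible part of $\mathcal B$, the function $b=-\log\det g$ is bounded below and has compact sublevel sets. Let $x^j$ minimize $b(x)+2^j\|x\|^2$ on this part. Comparison with any strictly feasible $z\in\mathcal B$ gives $\limsup\|x^j\|\le\|z\|$. Thus $x^j\to0$, and $\nabla b(x^j)=-2^{j+1}x^j$ for large $j$.

Write $\lambda_j=\lambda_{\min}(g(x^j))$, $b_j=b(x^j)$ and $q_j=2^j\|x^j\|^2$. If the lemma is false, then $T_j:=2^{j+1}\|x^j\|\lambda_j^{1/2}\to\infty$. Since $T_j\le2\sqrt C\,q_j$, we get $q_j\to\infty$. Since $T_j\le2^j\lambda_j^{1/2}$, we get $\lambda_j\ge4^{-j}$ for large $j$, and so $|b_j|=O(j)$.

Comparing $x^j$ with $x^{j+1}$ yields

$$q_j\le b_{j+1}-b_j+\tfrac12q_{j+1}.\tag{6}$$

For fixed $j$, $2^{-i}q_{j+i}=2^j\|x^{j+i}\|^2\to0$ as $i\to\infty$. Iterating (6) therefore gives

$$q_j\le\sum_{i\ge0}2^{-i}(b_{j+i+1}-b_{j+i})=O(j).$$

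Summing (6) over $j\le l$ now gives $\sum_{j=1}^lq_j\le2(b_{l+1}-b_1)+q_{l+1}=O(l)$. This contradicts $q_j\to\infty$. □

**Theorem 1** *Let Assumption 1 hold and let $\theta\in(0,1)$. The following are equivalent:*

*(i) $x^*$ is a Fritz John point;*

*(ii) $x^*$ is a $\theta$-central limit for $(f,g_Q)$ for some rotation $Q$;*

*(iii) the same holds for some analytic rotation $Q$.*

*If RCQ fails at $x^*$, then for every $f$ the sequence in (iii) can be chosen with $\sigma_k\|\mu^k\|$ bounded, and the sequence in (ii) can be chosen with $\nabla_xL_Q(x^k,\mu^k)=0$ for all $k$.*

*Proof* Clearly (iii) implies (ii). Proposition 1 and invariance under rotations show that (ii) implies (i). Assume (i). We distinguish two cases.

*Case 1: RCQ fails.* Take $\{x^k\}$ from Lemma 1 and put $G_k=g(x^k)$. Let $\lambda_k$ and $\ell_k$ be the smallest and largest eigenvalues of $G_k$, with orthonormal eigenvectors $v_k$ and $p_k$. The matrix $g(x^*)$ is singular and nonzero, so $\lambda_k\to0$ and $\ell_k\to\ell>0$. Passing to a subsequence, $v_k\to v$ and $p_k\to p$. Define

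$$\sigma_k=\sqrt{\lambda_k},\qquad\tau=\frac{\theta}{2\sqrt\ell},\qquad\nu^k=\sigma_kG_k^{-1}+\tau(p_kv_k^T+v_kp_k^T).$$

For large $k$,

$$\|G_k^{1/2}\nu^kG_k^{1/2}-\sigma_kI\|=\tau\sqrt{2\ell_k}\,\sigma_k\le\theta\sigma_k,$$

and in particular $\nu^k\succ0$. The numbers $\sigma_k\|\nu^k\|$ are bounded. Since $Dg(x^k)^*G_k^{-1}=\nabla\log\det g(x^k)$, Lemma 1 shows that $\nabla_xL(x^k,\nu^k)$ is bounded too.

Let $J=vp^T-pv^T$ and $Q(x)=\exp(\phi(x)J)$, with a scalar function $\phi$ to be chosen. The multipliers $\mu^k=Q(x^k)\nu^kQ(x^k)^T$ satisfy (1) for $g_Q$. By (5),

$$\nabla_xL_Q(x^k,\mu^k)=\nabla_xL(x^k,\nu^k)-c_k\nabla\phi(x^k),$$

where

$$c_k=2\operatorname{tr}(JG_k\nu^k)=2\tau(\ell_k-\lambda_k)\,v_k^TJp_k\to2\tau\ell>0.$$

Along a further subsequence, $z^k:=\nabla_xL(x^k,\nu^k)/c_k$ converges to some $z$. The choice $\phi(x)=z^T(x-x^*)$ proves (iii).

To make the residual vanish exactly, put $r_k=\|x^k-x^*\|/2>0$ and thin the sequence so that $r_{k+1}\le r_k/4$. Take a smooth function $\chi$ supported in the unit ball with $\chi(0)=1$, and set

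$$\phi(x)=z^T(x-x^*)+\sum_k\chi\Big(\frac{x-x^k}{r_k}\Big)(z^k-z)^T(x-x^k).$$

The summands have disjoint supports and $C^1$ norms $O(\|z^k-z\|)$. Hence $\phi$ is $C^1$, and $\nabla\phi(x^k)=z^k$.

*Case 2: $x^*$ is a KKT point, with multiplier $\mu^*$.* For feasible $x$ in a small closed ball about $x^*$,

$$0\le\langle g(x),\mu^*\rangle\le\nabla f(x^*)^T(x-x^*)+C\|x-x^*\|^2.$$

At these points, $\tilde f(x):=\nabla f(x^*)^T(x-x^*)+(C+1)\|x-x^*\|^2$ is at least $\|x-x^*\|^2$. Let $x^k$ minimize $\tilde f-k^{-1}\log\det g$ over the strictly feasible part of the ball. Then $\limsup\tilde f(x^k)\le\tilde f(z)$ for every $z$ in that part, so $x^k\to x^*$.

With $\sigma_k=1/k$ and $\mu^k=\sigma_kg(x^k)^{-1}$, the left side of (1) vanishes. For large $k$, $\nabla_xL(x^k,\mu^k)=\nabla f(x^k)-\nabla\tilde f(x^k)\to0$. Thus (iii) holds with $Q=I$. □

**Corollary 1** *Let Assumption 1 hold and let $\theta\in(0,1)$. Then RCQ holds at $x^*$ if and only if, for every linear $f$ and every analytic rotation $Q$, the point $x^*$ is KKT whenever it is a $\theta$-central limit for $(f,g_Q)$.*

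*Proof* Proposition 1 gives one direction. If RCQ fails, then $x^*$ is not strictly feasible, so it is not isolated in the feasible set. That set thus has a unit tangent direction $d$ at $x^*$. The KKT conditions imply $\nabla f(x^*)^Td\ge0$, so they fail for $f(x)=-d^Tx$. Now apply Theorem 1. □

The Jordan test, in contrast, gives KKT limits under strictly weaker conditions.

**Example 1** Let $g(x)=\operatorname{diag}(1,x,x^3)$ and $x^*=0$. We have $Dg(x)^*\mu\ge0$ for all $\mu\succeq0$, so CAKKT implies $f'(0)\ge0$, which is the KKT condition. Thus CAKKT implies KKT for every objective and every rotation.

However, RCQ fails. For $f(x)=-x$, the strict maximizer $0$ becomes a $\theta$-central limit after an analytic rotation. In particular, the hypothesis $\sigma_k\|\mu^k\|\to0$ of Proposition 1 cannot be relaxed to boundedness.

**Example 2** No part of Assumption 1 can be dropped from Theorem 1. The first part is required by (4). For the other two, take $f(x)=-x$ and the Fritz John point $x^*=0$. If $g(x)=x^3$, rotations have no effect and $\partial L/\partial x\le-1$.

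Next let $g(x)=\operatorname{diag}(1,x|x|^a)$ with $0<a<1$, so that $Dg$ is only Hölder continuous. In the notation of (5), test (1) gives $\nu_{22}\ge(1-\theta)\sigma x^{-1-a}$ and $|\nu_{12}|\le\sigma x^{-(1+a)/2}$. For any rotation and all small $x>0$,

$$\partial L_Q/\partial x\le-1-(1-\theta)\sigma/x+C\sigma x^{-(1+a)/2}\le-1.$$

## 3 Limits to the global convergence of primal-dual interior point methods

The negative results of this section come from one family of problems in $x=(u,y)\in\mathbb R^2$:

$$\text{Minimize } u^2+(y+1)^2\quad\text{subject to}\quad\begin{pmatrix}1&y\\y&y^2+s(u)\end{pmatrix}\succeq0,\tag{7}$$

where $s(0)=0$. The feasible set is $\{s(u)\ge0\}$, and

$$\nabla_xL(x,\mu)=\big(2u-s'(u)\mu_{22},\ \ 2(y+1)-2(\mu_{12}+y\mu_{22})\big).\tag{8}$$

Since $\mu_{12}+y\mu_{22}=(g(x)\mu)_{12}$, inequality (3) shows that every CAKKT point has $y=-1$. At any other feasible point, changing $y$ alone gives a feasible descent direction.

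### 3.1 Centrality tests that guarantee CAKKT

A *mean* is a function $w:(0,\infty)^2\to(0,\infty)$ that is symmetric, homogeneous of degree one and nondecreasing in each argument, with $w(1,1)=1$. For $G\succ0$ with eigenvalues $\lambda_i$, let $G\circ_w\mu$ be the matrix with entries $w(\lambda_i,\lambda_j)\mu_{ij}$ in an orthonormal eigenbasis of $G$. This construction is due to Hiai and Kosaki [13]. The arithmetic mean gives $G\circ\mu$, and the geometric mean gives $G^{1/2}\mu G^{1/2}$.

Fix $\theta\in(0,1)$. We say that $w$ is *safe* for a class of problems, of arbitrary dimensions, if CAKKT holds at the limit of every interior sequence satisfying

$$\|g(x^k)\circ_w\mu^k-\sigma_kI\|\le\theta\sigma_k.\tag{9}$$

For analytic data we need a matrix inequality of Łojasiewicz type. The use of such inequalities to obtain complementarity goes back to [2]. We rely on the following standard facts.

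- Globally subanalytic sets are closed under first-order definitions. Each point in the closure of such a set is the value at $t=0$ of an analytic curve that lies in the set for small $t>0$ [14].
- A globally subanalytic function of $\lambda>0$ that tends to zero as $\lambda\to0$ is $O(\lambda^a)$ for some $a>0$ [14].
- An analytic curve of symmetric matrices has analytic eigenvalues and analytic orthonormal eigenvectors (Rellich's theorem [15, Ch. II]).

**Lemma 2** *Let $g$ be analytic near a closed ball $\mathcal B$, and write $\lambda(x)=\lambda_{\min}(g(x))$. There are $a,C,\delta>0$ such that*

$$\lambda(x)^{1-a}\operatorname{tr}\mu\le C\big(\|Dg(x)^*\mu\|+\|g(x)\mu\|\big)$$

*for all $\mu\succeq0$ and all $x\in\mathcal B$ with $0<\lambda(x)<\delta$.*

*Proof* By homogeneity, assume $\operatorname{tr}\mu=1$. Let $\Phi(x,\mu)$ be the sum in parentheses. We claim that $\Phi(x,\mu)/\lambda(x)\to\infty$ uniformly as $\lambda(x)\to0^+$.

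Suppose not. By compactness and curve selection, there is an analytic curve $(x(t),\mu(t))$ with $\lambda(x(0))=0$ such that, for small $t>0$, we have $\mu\succeq0$, $\operatorname{tr}\mu=1$, $\lambda>0$ and $\Phi=O(\lambda)$. Write $g(x(t))=U\operatorname{diag}(\lambda_i)U^T$ analytically, and put $\nu=U^T\mu U$. Then

$$\sum_i\dot\lambda_i\nu_{ii}=\langle Dg(x)^*\mu,\dot x\rangle-2\operatorname{tr}(\dot UU^Tg(x)\mu)=O(\lambda).$$

If $\lambda_i(0)>0$, then $0\le\nu_{ii}\le\|g(x)\mu\|/\lambda_i=O(\lambda)$. The remaining entries $\nu_{ii}$ are nonnegative and sum to $1-o(1)$. For those indices, analyticity gives $\dot\lambda_i\ge\lambda_i/(2t)\ge\lambda/(2t)$. Hence $\lambda/t=O(\lambda)$, which is absurd.

Let $\psi(\lambda)$ be the supremum of $\lambda/\Phi(x,\mu)$ over the normalized pairs with $\lambda(x)=\lambda$, taken as zero if there are none. By the claim, $\psi$ is finite for small $\lambda$ and tends to zero. It is globally subanalytic, so $\psi(\lambda)=O(\lambda^a)$ for some $a>0$. □

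**Theorem 2** *Let $w$ be a mean.*

*(i) It is safe for $C^1$ problems if and only if it is safe for $C^\infty$ problems, if and only if $\inf_{\lambda>0}w(1,\lambda)>0$.*

*(ii) It is safe for analytic problems if and only if it is safe for polynomial problems, if and only if $\lambda^{-a}w(1,\lambda)\to\infty$ as $\lambda\to0^+$ for every $a>0$.*

*When either condition fails, for each $q\ge1$ there is a counterexample of the form (7) in the corresponding class, in which $\nabla_xL(x^k,\mu^k)=0$ and the left side of (9) is $o(\sigma_k^q)$.*

*Proof* We begin with sufficiency. Take an interior sequence satisfying (9). Let $\lambda_k=\lambda_{\min}(g(x^k))$, and let $\Lambda$ bound all eigenvalues of the matrices $g(x^k)$. Any two eigenvalues $\alpha,\beta$ of $g(x^k)$ satisfy $w(\alpha,\beta)\ge\alpha\,w(1,\lambda_k/\Lambda)$. Comparing entries,

$$\|g(x^k)\mu^k\|\le\frac{(\sqrt m+1)\sigma_k}{w(1,\lambda_k/\Lambda)}.\tag{10}$$

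This proves CAKKT under the condition in (i), and also whenever $g(x^*)\succ0$.

Now suppose that the data are analytic, the condition in (ii) holds, and $\lambda_k\to0$. Take $a$ from Lemma 2, applied to a ball about $x^*$. By (10), $\|g(x^k)\mu^k\|=O(\sigma_k\lambda_k^{-a/2})$. A diagonal entry of (9) gives $\lambda_k\operatorname{tr}\mu^k\ge(1-\theta)\sigma_k$, and $Dg(x^k)^*\mu^k$ is bounded by (4). Lemma 2 therefore yields

$$\sigma_k\lambda_k^{-a}\le C'\big(1+\sigma_k\lambda_k^{-a/2}\big).$$

For large $k$ the last term can be absorbed on the left. Thus $\sigma_k=O(\lambda_k^a)$ and $\|g(x^k)\mu^k\|=O(\lambda_k^{a/2})\to0$.

For necessity, consider (7) and points $u_k\to0^+$ with $\lambda_k:=s(u_k)>0$ and $s'(u_k)>0$. Set

$$x^k=(u_k,0),\qquad\sigma_k=\frac{2u_k\lambda_k}{s'(u_k)},\qquad\mu^k=\begin{pmatrix}\sigma_k&1\\1&\sigma_k/\lambda_k\end{pmatrix}.$$

By (8), $\nabla_xL(x^k,\mu^k)=0$. The left side of (9) equals $\sqrt2\,w(1,\lambda_k)$, and the limit $(0,0)$ is not CAKKT. It suffices to arrange that $\sigma_k\to0$, that $\lambda_k=o(\sigma_k^2)$, which gives $\mu^k\succ0$, and that $w(1,\lambda_k)=o(\sigma_k^q)$.

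If the condition in (ii) fails, there are $a>0$ and $\lambda_k\to0^+$ with $w(1,\lambda_k)=O(\lambda_k^a)$. Take $s(u)=u^N$ with $N>\max\{4,2q/a\}$, and $u_k=\lambda_k^{1/N}$. Then $\sigma_k=2\lambda_k^{2/N}/N$, and the three requirements hold.

If the condition in (i) fails, choose $0<\lambda_k\le2^{-k^2}$ with $w(1,\lambda_k)\le2^{-k^2}$. Take a smooth function $\chi$ supported in $[3/4,5/4]$ with $\chi(1)=\chi'(1)=1$. The function $s(u)=\sum_k\lambda_k\chi(2^ku)$ is $C^\infty$. With $u_k=2^{-k}$ we get $\sigma_k=2\cdot4^{-k}$, and the requirements hold again. □

Every mean satisfies $w(\alpha,\beta)\le\max\{\alpha,\beta\}$. The condition in (i) thus says exactly that $\|G\circ_w\mu\|$ and $\|G\circ\mu\|$ agree up to constant factors.

By (ii), the measures $(G^t\mu G^{1-t}+G^{1-t}\mu G^t)/2$ are unsafe even for polynomial problems, for every $t\in(0,1)$, although $t=0$ gives the Jordan product. The logarithmic mean gives the measure $\int_0^1G^t\mu G^{1-t}\,dt$. It is safe for analytic problems but not for $C^\infty$ problems.

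### 3.2 A Newton path-following method

Like [4, Theorem 6], the preceding results concern all sequences admitted by a test. One might hope that Newton iterates avoid the bad ones. We show that they need not.

Fix $\eta,\theta\in(0,1)$ and $M>0$, and put $\sigma(x,\mu)=\langle g(x),\mu\rangle/m$. Let $\mathcal N$ be the set of pairs with $g(x)\succ0$ and $\mu\succ0$ that satisfy (1) and $\|\nabla_xL(x,\mu)\|\le M\sigma$ for $\sigma=\sigma(x,\mu)$. With $\Delta g=Dg(x)\Delta x$ and $\operatorname{sym}X=(X+X^T)/2$, the scaled Newton equations [7, 8] are

$$\begin{aligned}\nabla^2_{xx}L\,\Delta x-Dg^*\Delta\mu&=-\nabla_xL,\\ \operatorname{sym}\big(P(\Delta g\,\mu+g\,\Delta\mu+g\mu)P^{-1}\big)&=\eta\sigma I.\end{aligned}\tag{11}$$

We allow the Helmberg–Kojima–Monteiro (HKM) scaling $P=g^{-1/2}$, the dual HKM scaling $P=\mu^{1/2}$, and the Nesterov–Todd (NT) scaling $P=W^{-1/2}$, where $W\succ0$ and $W\mu W=g$. The *reduced Newton matrix* is the matrix acting on $\Delta x$ after $\Delta\mu$ is eliminated.

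The method below is the usual neighborhood-based scheme, written for (NSDP). Its control of the dual residual follows [16].

**Algorithm 1** Damped Newton path following

Choose $(x^0,\mu^0)\in\mathcal N$ and set $k:=0$.

(i) Solve (11) at $(x^k,\mu^k)$ with any of the three scalings.

(ii) Take the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ such that $(x^{k+1},\mu^{k+1}):=(x^k,\mu^k)+t_k(\Delta x,\Delta\mu)$ lies in $\mathcal N$ and $\sigma_{k+1}\le(1-(1-\eta)t_k/2)\sigma_k$, where $\sigma_k=\sigma(x^k,\mu^k)$.

(iii) Increase $k$ by one and return to (i).

We apply it to (7) with $s(u)=u^N$ and $N$ odd. The feasible set is the half-plane $u\ge0$. The solution $(0,-1)$ is a KKT point and is the only CAKKT point. The barrier functions are strongly convex, and the central path $(\sqrt{N\sigma/2},-1)$ converges to the solution.

**Theorem 3** *Let $\eta,\theta\in(0,1)$ and $M>0$, and consider (7) with $s(u)=u^N$, where $N>4/(1-\eta)$ is odd. For every sufficiently small $\varepsilon>0$ there is a nonempty open set of starting pairs from which Algorithm 1 is well defined and:*

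*(i) the reduced Newton matrix is positive definite at every iterate;*

*(ii) $\sigma_k\to0$, $\nabla_xL(x^k,\mu^k)\to0$ and $\|g(x^k)^{1/2}\mu^kg(x^k)^{1/2}-\sigma_kI\|=o(\sigma_k)$;*

*(iii) $x^k\to(0,y^*)$ with $|y^*|\le\varepsilon$. This limit violates CAKKT and has a feasible descent direction.*

*Proof* Put

$$\zeta=1-\eta,\qquad\kappa=\frac N2-2,\qquad A=\frac{N\zeta}4-1,\qquad B=\frac{N(N-3)\zeta^2}{16}.$$

All four numbers are positive. Write $s=u^N$, factor $g=RR^T$, and define $V$, $E$, $d$ and $e$ by

$$R=\begin{pmatrix}1&0\\y&\sqrt s\end{pmatrix},\qquad V=R^T\mu R=\sigma(I+E),\qquad E=\begin{pmatrix}d&e\\e&-d\end{pmatrix}.$$

Since $g^{-1/2}R$ is orthogonal, the left side of (1) equals $\sigma\|E\|$. We will show that the iterates cannot leave

$$\mathcal R=\{(x,\mu)\in\mathcal N:\ u+|y|\le\varepsilon,\ \ u^\kappa/\varepsilon\le d\le\varepsilon\}.$$

Constants in $O(\cdot)$ depend only on $N$, $\eta$ and $M$. We take $\varepsilon$ small in terms of these numbers and $\theta$.

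*Step 1: estimates on $\mathcal R$.* By (8), the components of $r=\nabla_xL$ are

$$r_1=2u-N\sigma(1-d)/u,\qquad r_2=2(y+1)-2\sigma e/\sqrt s.$$

Put $\xi=2u^2/(N\sigma)$ and $\hat e=(y+1)\sqrt s/\sigma$. The bound $\|r\|\le M\sigma$ gives $\xi=1+O(\varepsilon)$, so $\sigma$ is comparable to $u^2$ and $\sigma\le\varepsilon^2$. It also gives $\sigma e/\sqrt s=1+O(\varepsilon)$. Using $u^\kappa\le\varepsilon d$, we obtain

$$\hat e=e(1+O(\varepsilon)),\qquad 0<e=O(\varepsilon d),\qquad s/\sigma=O(\varepsilon d).\tag{12}$$

The set $\mathcal R$ has nonempty interior. Indeed, take $y=0$, $d=\varepsilon/2$, $\sigma=2u^2/(N(1-d))$ and $e=\sqrt s/\sigma$. Then $r=0$, and all defining inequalities are strict for small $u>0$.

*Step 2: the direction.* Let $h=\Delta y/\sqrt s$ and $\rho=N\Delta u/u$, and write

$$H=R^{-1}\Delta g\,R^{-T}=\begin{pmatrix}0&h\\h&\rho\end{pmatrix},\qquad Z=\frac{R^T\Delta\mu\,R}{\sigma}=\begin{pmatrix}z_1&z_2\\z_2&z_3\end{pmatrix}.$$

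The second equation in (11) is equivalent to

$$\operatorname{sym}\big(S(HV+\sigma Z+V-\eta\sigma I)\big)=0,\qquad S=R^TP^TPR.$$

Here $S=I$, $V$ or $V^{1/2}$ for the HKM, dual HKM or NT scaling, respectively. In an eigenbasis of $V$, with eigenvalues $v_i$, the equation reads

$$\sigma Z_{ij}=(\eta\sigma-v_i)\delta_{ij}-w(v_i,v_j)H_{ij},$$

where $w$ is the arithmetic, harmonic or geometric mean, respectively. In each case $w(v_1,v_2)=\sigma(1-\omega(d^2+e^2))$ for some $\omega\in[0,1]$.

The off-diagonal part of $H$ in this basis is its projection onto the orthogonal complement of $\{I,E\}$. This projection equals $\pi F/(d^2+e^2)$, where

$$F=\begin{pmatrix}-e&d\\d&e\end{pmatrix},\qquad\pi=dh+e\rho/2.$$

Hence $Z=-\zeta I-E-H-E\circ H+\omega\pi F$, that is,

$$\begin{aligned}z_1&=-\zeta-d-eh-\omega\pi e,\\ z_2&=-e-h-e\rho/2+\omega\pi d,\\ z_3&=-\zeta+d-(1-d)\rho-eh+\omega\pi e.\end{aligned}\tag{13}$$

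Multiplying the rows of the first equation in (11) by $u/(N\sigma)$ and $\sqrt s/(2\sigma)$ gives

$$\frac{\xi-(N-1)(1-d)}N\,\rho-z_3=1-d-\xi,\qquad\Big(\frac s\sigma-1+d\Big)h-z_2=e-\hat e.$$

Substituting (13) and doubling the second equation, we get

$$\begin{pmatrix}\dfrac{\xi+1-d}N-\dfrac{\omega e^2}2&e(1-\omega d)\\[2mm]e(1-\omega d)&\dfrac{2s}\sigma+2d(1-\omega d)\end{pmatrix}\begin{pmatrix}\rho\\h\end{pmatrix}=\begin{pmatrix}\eta-\xi\\-2\hat e\end{pmatrix}.$$

This matrix is congruent to the reduced Newton matrix. By (12), its diagonal entries are $2/N+O(\varepsilon)$ and $2d(1+O(\varepsilon))$, and its off-diagonal entry is $O(\varepsilon d)$. It is therefore positive definite, and solving the system gives

$$\rho=-\frac{N\zeta}2+O(\varepsilon),\qquad h=\frac ed\,(A+O(\varepsilon))=O(\varepsilon).\tag{14}$$

Consequently,

$$z_1=-\zeta-d+O(\varepsilon d),\qquad z_2=O(\varepsilon),\qquad z_3+(1-d)\rho=-\zeta+d+O(\varepsilon d).\tag{15}$$

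In particular, $z_3=\zeta(N/2-1)+O(\varepsilon)$.

*Step 3: acceptable steps are short.* A superscript $+$ denotes a value after a step of length $t\in(0,1]$. Since $r_2$ is quadratic in $(y,\mu)$,

$$r_2^+=(1-t)r_2-2t^2\Delta y\,\Delta\mu_{22}.$$

By (14), $\Delta y\,\Delta\mu_{22}=(\sigma e/\sqrt s)\,z_3\,(A+O(\varepsilon))/d$. This is at least a positive constant times $1/d$. For an acceptable step, both $|r_2|$ and $|r_2^+|$ are at most $M\sigma$. Thus there is a constant $K=K(N,\eta,M)$ such that every acceptable step satisfies

$$t\le K\sqrt{\sigma d}\le K\varepsilon^{3/2}.\tag{16}$$

*Step 4: invariance of $\mathcal R$.* Let $0<t\le K\varepsilon^{3/2}$. Then

$$u^+=u(1-\zeta t/2+O(\varepsilon t))>0,\qquad|y^+-y|=t|h|u^{N/2}\le u-u^+.\tag{17}$$

Moreover $R^+=RT$ and $V^+=\sigma T^T(I+E+tZ)T$, where

$$T=\begin{pmatrix}1&0\\th&(1+t\rho/N)^{N/2}\end{pmatrix}.$$

We expand using (14), (15) and $\rho z_3+\rho^2(N-1)/(2N)=-2B+O(\varepsilon)$:

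$$\begin{aligned}V_{11}^+/\sigma&=1+d-t(\zeta+d)+O(\varepsilon td+\varepsilon t^2),\\ V_{22}^+/\sigma&=1-d-t(\zeta-d)-2Bt^2+O(\varepsilon td+\varepsilon t^2),\\ V_{12}^+/\sigma&=O(\varepsilon).\end{aligned}$$

The sum and the difference of the diagonal entries give

$$\sigma^+=\sigma(1-\zeta t+O(\varepsilon t)),\qquad d^+=d(1-\eta t+O(\varepsilon t))+t^2(B+O(\varepsilon)).\tag{18}$$

Also $\|E^+\|=O(\varepsilon)$. For small $\varepsilon$, the new pair therefore satisfies (1), $\mu^+\succ0$ and the required decrease of $\sigma$.

By (17), $u^++|y^+|\le u+|y|\le\varepsilon$. By (18),

$$0<d^+\le(1-\eta t/2)d+2Bt^2\le\varepsilon-\varepsilon t\big(\eta/2-2BK\sqrt\varepsilon\big)\le\varepsilon.\tag{19}$$

Finally, $\kappa\zeta/2=\eta+A$, so

$$(u^+/u)^\kappa=1-(\eta+A)t+O(\varepsilon t)\le d^+/d.$$

The last inequality uses $A>0$ and $B>0$, and it gives $(u^+)^\kappa\le\varepsilon d^+$. Together with (16), this shows that every acceptable step from $\mathcal R$ ends in $\mathcal R$.

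*Step 5: convergence.* Fix $\underline\sigma>0$. On the part of $\mathcal R$ where $\sigma\ge\underline\sigma$, the variable $u$ is bounded away from zero, so the pairs and their Newton directions are bounded. On this part,

$$\|r^+\|\le(1-t)M\sigma+Ct^2$$

for some $C=C(\underline\sigma)>0$. By (18), $\sigma^+\ge(1-t+\eta t/2)\sigma$ for $t\le K\varepsilon^{3/2}$. In view of Step 4, every

$$t\le\min\{K\varepsilon^{3/2},\ M\eta\underline\sigma/(2C)\}$$

is acceptable. Hence the algorithm is well defined from any point of $\mathcal R$, and (i) holds by Step 2.

If $\sigma_k\ge\underline\sigma$ for all $k$, the steps would be bounded away from zero and $\sigma_k$ would decrease geometrically, which is absurd. Since $\{\sigma_k\}$ is decreasing, $\sigma_k\to0$. It follows that $u_k\to0$ and $\nabla_xL(x^k,\mu^k)\to0$. By (17), $\sum_k|y_{k+1}-y_k|\le u_0$, which proves (iii).

It remains to prove the last claim in (ii). We have $t_k\to0$ by (16). Also $\sum_kt_k=\infty$, because $\sigma_{k+1}\ge(1-t_k)\sigma_k$ and $\sigma_k\to0$. The recursion $d_{k+1}\le(1-\eta t_k/2)d_k+2Bt_k^2$ from (19) then forces $d_k\to0$. By (12), $e_k\to0$ as well. □

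For the common choice $\eta=0.1$, Theorem 3 applies with $N=5$, whatever the values of $\theta$ and $M$.

## 4 Final remarks

Along the runs of Theorem 3, the iterates are strictly feasible and the reduced Newton matrix needs no regularization. The duality measure, the dual residual and the relative centrality error all tend to zero. A stopping rule based on these quantities reports success at every tolerance. The Jordan product detects the failure, since $(g(x^k)\mu^k)_{12}\to1+y^*\ne0$. An implementation that follows scale-invariant neighborhoods should therefore also check $\|g(x)\circ\mu\|$ before stopping.

These results do not contradict [4] or [7], where the test is unscaled, or [9], where nondegeneracy is assumed. They show that the freedom from constraint qualifications obtained in [4] depends on the choice of test. Since $\mathbb S^2$ is isomorphic, as a Jordan algebra, to the algebra of the three-dimensional Lorentz cone, the counterexamples of Section 3 also apply to second-order cone programming.

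We have not shown that the bound $N>4/(1-\eta)$ is necessary, or that Newton iterates can reach every limit admitted by Theorem 1. We also leave open whether the unscaled direction $P=I$ prevents nonstationary limits of Algorithm 1.
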